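\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\La}{\Lambda}
\newcommand{\e}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\no}[1]{\Vert #1 \Vert_1}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\cl}[2]{\langle #1 \rangle_{#2}}

\begin{document}

\title{Noniterative Robust Compressive Sensing Using\\
Deterministic Binary Matrices\\
with $k\,\mathrm{polylog}\,n$ Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, deterministically and in polynomial time, a \emph{binary} matrix
with $O(k\log^C n)$ rows from which \emph{every} $k$-sparse vector in $\R^n$ can
be recovered exactly by a noniterative decoder. Here $C$ is an absolute constant.
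``Noniterative'' means that the decoder is a polynomial-size network of linear
combinations and comparisons whose depth does not depend on $n$, on $k$, or on
the signal. The same decoder is robust: for an arbitrary vector, its
$\ell_1$-error is at most $1+o(1)$ times the best $k$-term error, plus a term
proportional to the measurement noise. For each fixed $\alpha>0$, a variant with
$O(M^{1+\alpha}\log^C n)$ further rows removes $M$ measurement errors of
arbitrary size. By comparison, the noniterative algorithm of Lotfi and Vidyasagar
needs on the order of $k^2$ measurements. The constants in our construction are
large, and the result is an asymptotic one.
\end{abstract}

\section{Introduction}

\subsection{Definition of Noniterative Compressive Sensing}

In compressive sensing one looks for a matrix $A\in\R^{m\times n}$ with few rows,
and a decoder $\Delta:\R^m\to\R^n$ that reconstructs a nearly sparse vector $x$
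from $y=Ax+\eta$, where $\eta$ is noise. Write $[n]=\{1,\dots,n\}$. For
$S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the
complement $S^c$. The \textbf{sparsity index} of $x$ is
\[
\sigma_k(x):=\min_{|S|\le k}\no{x_{S^c}},
\]
and $x$ is \textbf{$k$-sparse} if $\sigma_k(x)=0$. Logarithms are to base $2$.

\begin{definition}
The pair $(A,\Delta)$ is \textbf{robust} of order $k$, with constants $C_1,C_2$, if
\[
\no{\Delta(Ax+\eta)-x}\le C_1\sigma_k(x)+C_2\no{\eta}
\quad\text{for all } x\in\R^n,\ \eta\in\R^m .
\]
\end{definition}

A robust pair recovers every $k$-sparse vector exactly from noiseless data,
however widely the magnitudes of its components differ.

\begin{definition}\label{def:net}
A \textbf{network} is a sequence of gates. Each gate forms two affine functions
$u,v$, with rational coefficients, of the inputs and of earlier gates. It returns
$u$ if $v>0$, and $0$ otherwise. The outputs of the network are affine functions
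of the inputs and gates. Its \textbf{depth} is the length of the longest chain of
gates. A map is \textbf{noniterative} if it is computed exactly by a network whose
depth is bounded independently of $n$ and of the sparsity parameters, and which a
deterministic algorithm can write down in time $n^{O(1)}$.
\end{definition}

The bound on the depth rules out loops whose length grows with the problem or
with the required accuracy. The bound on the time, and hence on the size, rules
out a parallel search through all supports.

\subsection{Overview and Our Contributions}

Lotfi and Vidyasagar \cite{LV} argue that a sensing scheme should have three
properties. The matrix should be \emph{deterministic}, because no efficient test
is known for whether a random matrix is good. It should be \emph{binary}, so that
it is easy to implement. The decoder should be \emph{noniterative}. They obtain
all three by holding one majority vote for each component, and their method also
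tolerates burst noise. The price is that $m$ grows like $k^2$, so that only
extremely sparse vectors can be compressed.

We show that this price need not be paid. For all $n\ge2$ and $1\le k\le n$ we
construct a deterministic binary matrix with $O(k\log^Cn)$ rows, and a
noniterative decoder, such that
\begin{equation}\label{eq:main}
\no{\Delta(Ax+\eta)-x}\le\sigma_k(x)+\frac{\sigma_k(x)+\no{\eta}}{\log n}
\quad\text{for all } x,\eta .
\end{equation}
This is Theorem \ref{thm:main}. Every robust pair with bounded $C_1$ has
$m=\Omega(k\log(n/k))$ \cite{DIPW,FR}. Thus the three requirements together cost
only a polylogarithmic factor. Theorem \ref{thm:burst} treats burst noise.

The decoder has two stages. The first finds a short list that carries nearly all
of the dominant part of $x$. The difficulty is that a component can be cancelled
by others in all of its own measurements, and iterative methods uncover such
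components one layer at a time. We instead arrange tests in a tree, so that a
cancellation at one level forces a response at a higher level. The second stage
computes the values on the list. It is an elimination procedure, designed so that
the order of elimination can be found in constant depth, and so that the solution
expands into only polynomially many terms.

\section{Literature Review}

\subsection{Noniterative Decoders}\label{ssec:21}

Put $\La=\lceil\log n\rceil$. The algorithm of \cite{LV} uses the matrices of
Kautz and Singleton \cite{KS} and DeVore \cite{DeVore}, which we need in the
following form. Given an integer $\lambda\ge1$, let $q$ be the least prime with
$q\ge\lambda\La$. Choose distinct polynomials $f_1,\dots,f_n$ of degree less than
$\La$ over $\F_q$. Let $P_\lambda$ be the binary matrix whose $j$-th column is the
indicator of the graph of $f_j$ in $\F_q^2$. Then:
\begin{quote}
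$P_\lambda$ has $q^2\le4\lambda^2\La^2$ rows, each column contains $q$ ones, and
two distinct columns share at most $q/\lambda$ ones.
\end{quote}

The quadratic cost of voting is unavoidable. Suppose a decoder declares
$x_j\ne0$ whenever all measurements involving $x_j$ are nonzero. If it recovers
all $k$-sparse binary vectors, then no column is covered by $k$ others, and this
forces $m=\Omega(\min\{n,k^2\})$ \cite{DR}. Nearly quadratic lower bounds also hold
for linear decoders with small error in every component \cite{GKP}. At the other
extreme, Bamberger, Heckel and Krahmer \cite{BHK} show that ReLU networks with two
hidden layers can approximately decode any matrix with the restricted isometry
property, but they give no bound on the size of the network.

\subsection{Compressive Sensing Using Expander Graphs}

Adjacency matrices of random expander graphs permit exact \cite{XH} and robust
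\cite{BGIKS,IR} recovery from $O(k\log(en/k))$ binary measurements. Deterministic
expanders and extractors give $m=k\,2^{(\log\log n)^{O(1)}}$
\cite{Indyk08,BGIKS}, or $m=k^{1+\alpha}(\log n)^{O(1/\alpha)}$ for
$0<\alpha\le1$ \cite{GUV}. These are the best published deterministic bounds
known to us for robust recovery with binary matrices. The decoders in these works
either iterate or solve a linear program.

Several of our ideas are borrowed. Placing a superimposed code inside each block
of a disperser comes from the construction of selectors \cite{Indyk02,CK}.
Decoding the lightly loaded blocks and passing the rest to a smaller system is
the method of \cite{Indyk08}. The chain of nested tests in Section
\ref{ssec:locate} is modelled on the relaxed locally correctable codes of Kumar
and Mon \cite{KM}, and its level-by-level analysis resembles the spread boosting
of Guruswami, Lee and Razborov \cite{GLR}. Doubly exponential schedules such as
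those in Section \ref{ssec:values} appear already in Valiant \cite{Valiant}.

\subsection{Dispersers and Extractors}\label{ssec:23}

Our proofs use two results from the literature. In both, $1\le\kappa\le\La$ is an
integer, and the map $h$ is computable in time polynomial in $\La$.

\begin{theorem}[Ta-Shma, Umans and Zuckerman \cite{TUZ}]\label{thm:TUZ}
There is a map $h:\{0,1\}^\La\times\{0,1\}^a\to\{0,1\}^\nu$, with $a=O(\log\La)$
and $\nu\ge\kappa-O(\log\La)$, such that
$|h(T\times\{0,1\}^a)|\ge\frac34\,2^\nu$ whenever $|T|\ge2^\kappa$.
\end{theorem}

\begin{theorem}[Guruswami, Umans and Vadhan \cite{GUV}]\label{thm:GUV}
There is a map $h:\{0,1\}^\La\times\{0,1\}^a\to\{0,1\}^\kappa$, with
$a=O(\log\La+\log^2(2\kappa))$, such that whenever $|T|\ge2^\kappa$, the image of
the uniform distribution on $T\times\{0,1\}^a$ is within total variation distance
$1/4$ of uniform.
\end{theorem}

It follows that there is a power of two $\om=\La^{O(1)}$ such that, for every
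power of two $s$, we can construct the following objects.
\begin{enumerate}
\item[(D)] A \textbf{disperser of order $s$}. This consists of maps
$h_1,\dots,h_\om:[n]\to[W]$, where $W$ is a power of two and $s\le W\le\om s$.
If $Z\subseteq[W]$ and $|Z|\le W/2$, then fewer than $s$ indices $j$ have
$h_d(j)\in Z$ for all $d$.
\item[(E)] An \textbf{extractor of order $s$}, provided $\log s\le(\log\La)^3$.
This consists of maps $h_1,\dots,h_\om:[n]\to[s]$. If $Z\subseteq[s]$ and
$|Z|\le s/4$, then fewer than $s$ indices $j$ have $h_d(j)\in Z$ for more than
half of the values of $d$.
\end{enumerate}
To see this, take $s=2^\kappa$ and let $d$ run over the second argument of $h$,
padded with unused bits. If $\nu<\kappa$ in Theorem \ref{thm:TUZ}, add
$\kappa-\nu$ bits to the second argument and copy them to the output. The bound
$W\le\om s$ holds because $\frac34 2^\nu\le2^{\kappa+a}$. If $s=1$ or $s>n$, any
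maps into $[s]$ will do.

In both cases the sets $V_w=\{j:h_d(j)=w\text{ for some }d\}$ are called
\textbf{blocks}. Each index lies in at most $\om$ blocks.

\section{The New Algorithm}

Throughout this section $\e=1/(3\La)$, and $n$ is assumed to exceed a suitable
absolute constant. To \emph{measure $x_V$ with} a binary matrix means to use that
matrix with its columns outside $V$ set to zero. Every matrix that we build in
Sections \ref{ssec:locate} and \ref{ssec:values} is a stack of matrices
$P_\lambda$ modified in this way, and is therefore binary.

\subsection{Noniterative Operations}

A single gate can compare two numbers, or multiply a number by a bit. Bits can be
counted by adding them. So the following operations on polynomially many
arguments are noniterative: absolute values, equality tests, AND, OR, selecting
the first true bit, and sorting (count the comparisons won by each entry, breaking
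ties by position). Noniterative maps can be composed a bounded number of times,
and polynomially many of them can be run side by side.

A set $L\subseteq[n]$ is represented by its indicator bits. The bit ``$j$ is the
$a$-th smallest element of $L$'' is obtained by counting, and we then call $a$ the
\textbf{position} of $j$ in $L$. We may therefore index vectors supported in $L$
by positions. We may also evaluate any fixed relation among at most three elements
of $L$ from their positions, by an OR over triples of indices.

\begin{lemma}\label{lem:product}
Let $B_1,\dots,B_r$ be variable matrices, and let $y$ be a variable vector of
length $n^{O(1)}$. Suppose $B_i$ has at most $N_i$ rows, and its entries lie in a
given set of at most $N_i$ rationals, where $N_i\ge2$ and
$N_1\cdots N_r=n^{O(1)}$. Then the map $(B_1,\dots,B_r,y)\mapsto B_1\cdots B_ry$
is noniterative, with depth independent of $r$.
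\end{lemma}

\begin{proof}
Consider each sequence of indices $a_0,\dots,a_r$ and each sequence of possible
values $\beta_1,\dots,\beta_r$. Form the AND of the tests
$B_i(a_{i-1},a_i)=\beta_i$, and multiply this bit by
$\beta_1\cdots\beta_r\,y_{a_r}$. The sum of these terms with $a_0$ fixed is entry
$a_0$ of the product. There are $n^{O(1)}$ terms in all.
\end{proof}

\subsection{Locating the Dominant Components}\label{ssec:locate}

For $\theta>0$ write $\cl{z}{\theta}:=\sum_i\min\{|z_i|,\theta\}$.

\begin{lemma}\label{lem:block}
Let $y=P_\lambda z+\eta$, and let $\tau,\mu>0$.
\begin{enumerate}
\item If $\nm{y}_\infty>\tau$, then $\cl{z}{\tau}+\no{\eta}\ge\tau$.
\item If $\nm{y}_\infty\le\tau$ and $\nm{z}_\infty\ge\tau+\mu$, then
$\cl{z}{\mu}+\no{\eta}\ge\lambda\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a sum of nonnegative terms is at least $\theta$, it remains so when some terms
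are truncated at $\theta$. This gives (1). For (2), choose $j$ with
$|z_j|\ge\tau+\mu$. Each of the $q$ rows $b$ that involve $z_j$ satisfies
\[
\mu\le|\eta_b|+\sum_{i\ne j}(P_\lambda)_{bi}\min\{|z_i|,\mu\}.
\]
Summing over these rows gives $q\mu\le\no{\eta}+(q/\lambda)\cl{z}{\mu}$. Now
multiply by $\lambda/q\le1$.
\end{proof}

We next describe the measurements. Let $s$ be the least power of two with
$s\ge64\om^2k/\e$, and let $h_1,\dots,h_\om:[n]\to[W]$ be a disperser of order
$s$. Put
\[
H=1+\log W,\qquad \gamma=\frac{\e}{8\om H},\qquad \lambda=\frac{16\om}{\gamma}.
\]
For each $d\in[\om]$ take a complete binary tree with leaf set $[W]$. It has $H$
levels. For a node $v$ of tree $d$, let $K_v$ be the number of leaves below $v$
(so $K_v=1$ at a leaf), and let $U_v$ be the set of $j$ such that $h_d(j)$ is one
of those leaves. Write $x_v$ for $x_{U_v}$.

Give the node $v$ its own disperser, of order $\lceil K_v/2\rceil$, with blocks
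$V_1,\dots,V_{W_v}$. For each block, measure $x_{U_v\cap V_w}$ with $P_\lambda$.
Call the result $y_{v,w}$ and its noise $\eta_{v,w}$, and let $\eta_v$ collect all
the noise at $v$. One level of one tree has at most $\om W$ blocks. So the total
number of rows is at most $4\om^2HW\lambda^2\La^2=k\La^{O(1)}$.

\medskip
\noindent\textbf{Location Algorithm}
\begin{enumerate}
\item For each node $v$, let $\phi_v$ be the $(\lfloor W_v/4\rfloor+1)$-th largest
of the numbers $\nm{y_{v,w}}_\infty$.
\item For each $j\in[n]$, let
$\psi_j=\min_d\max\{\phi_v: v\text{ in tree }d,\ j\in U_v\}$.
\item Return the set $L$ of the $\min\{s,n\}$ indices with the largest $\psi_j$.
\end{enumerate}

This algorithm is noniterative. To analyze it, fix $\tau>0$, and say that $v$
\textbf{fires} if $\phi_v>\tau$. Equivalently, more than a quarter of its blocks
have $\nm{y_{v,w}}_\infty>\tau$. Define
\[
u_j:=\max\{|x_j|-\tau,0\},\qquad u_v:=u_{U_v},\qquad
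E_v:=\cl{x_v}{\tau}+\no{\eta_v}.
\]

\begin{lemma}\label{lem:node}
Let $v$ be a node, and let $K=K_v$.
\begin{enumerate}
\item If $v$ fires, then $K\le8\om E_v/\tau$.
\item If $v$ does not fire, then
$\sigma_{\lfloor K/2\rfloor}(u_v)\le(1+\gamma)\sigma_K(u_v)+\gamma E_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of (1):} More than $W_v/4\ge K/8$ blocks satisfy the hypothesis of
Lemma \ref{lem:block}(1). Each index lies in at most $\om$ blocks, so summing gives
$K\tau/8\le\om E_v$.

\textbf{Proof of (2):} Let $\mu$ be the $\lceil K/2\rceil$-th largest entry of
$u_v$, with $\mu=0$ if there are not that many entries. Then
\begin{equation}\label{eq:step}
\sigma_{\lfloor K/2\rfloor}(u_v)\le\sigma_K(u_v)+K\mu ,
\end{equation}
so we may assume $\mu>0$. Put $G=\cl{x_v}{\mu}+\no{\eta_v}$. Mark the block $w$ if
\[
\nm{y_{v,w}}_\infty>\tau\qquad\text{or}\qquad
\cl{x_{U_v\cap V_w}}{\mu}+\no{\eta_{v,w}}>4\om G/W_v .
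\]
The first condition marks at most a quarter of the blocks, because $v$ does not
fire. So does the second, because its left sides sum to at most $\om G$.

At least $\lceil K/2\rceil$ indices of $U_v$ have $|x_j|\ge\tau+\mu$. By (D), one
of them lies in an unmarked block. Lemma \ref{lem:block}(2) then gives
$\lambda\mu\le4\om G/W_v\le8\om G/K$, that is, $K\mu\le\gamma G/2$. Since
$|x_j|=u_j+\min\{|x_j|,\tau\}$, we also have
\[
G\le K\mu+\sigma_K(x_v)+\no{\eta_v}\le K\mu+\sigma_K(u_v)+E_v .
\]
As $\gamma\le1$, it follows that $K\mu\le\gamma(\sigma_K(u_v)+E_v)$. Substitute
this into \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:locate}
For all $x$ and $\eta$, the list $L$ has at most $k\La^{O(1)}$ elements, and
\[
\no{x_{L^c}}\le\sigma_k(x)+\e\,(\sigma_k(x)+\no{\eta}).
\]
\end{theorem}

\begin{proof}
The bound on $|L|$ holds by construction. Take any $\rho>\sigma_k(x)+\no{\eta}$ and
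set $\tau=\e\rho/(2k)$. Then
\[
E:=\cl{x}{\tau}+\no{\eta}\le k\tau+\rho\le2\rho=4k\tau/\e .
\]
If no node in a collection of nodes of one tree is an ancestor of another, then
their index sets are disjoint, and so are their rows. Hence their numbers $E_v$
sum to at most $E$. Call a node \emph{clean} if neither it nor any ancestor fires.

Apply Lemma \ref{lem:node}(1) to the topmost firing nodes of a tree. It shows that
the tree has at most $8\om E/\tau$ leaves that are not clean. So the set $Z$ of
leaves that fail to be clean in at least one tree satisfies
$|Z|\le32\om^2k/\e\le W/2$. If $\psi_j>\tau$, then $h_d(j)\in Z$ for every $d$. By
(D) there are fewer than $s$ such indices, and therefore they all belong to $L$.
Consequently, for each $j\notin L$, the leaf $h_d(j)$ is clean in tree $d$ for
some $d$.

Now fix a tree. Let $b_\ell$ be the sum of $\sigma_{\lfloor K_v/2\rfloor}(u_v)$
over its clean nodes at depth $\ell$, and put $b_{-1}=0$. If $v$ has children
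$v',v''$, then $U_v$ is the disjoint union of $U_{v'}$ and $U_{v''}$, so
\[
\sigma_{K_v/2}(u_{v'})+\sigma_{K_v/2}(u_{v''})\le\sigma_{K_v/2}(u_v).
\]
At the root we have $\sigma_W(u)=0$, since $u$ has at most $E/\tau\le W$ nonzero
entries. The parent of a clean node is clean. Lemma \ref{lem:node}(2) therefore
gives
\[
b_\ell\le(1+\gamma)b_{\ell-1}+\gamma E,\qquad 0\le\ell<H .
\]
Hence $b_{H-1}\le((1+\gamma)^H-1)E\le2\gamma HE$. At a leaf
$\lfloor K_v/2\rfloor=0$, so $b_{H-1}$ is the total mass of $u$ on the clean
leaves. Summing over the trees gives $\no{u_{L^c}}\le2\om\gamma HE\le\e\rho/2$.

Finally, bound each of the $k$ largest components of $x$ that lies outside $L$ by
$\tau+u_j$. This gives
\[
\no{x_{L^c}}\le\sigma_k(x)+k\tau+\no{u_{L^c}}\le\sigma_k(x)+\e\rho .
\]
The list does not depend on $\rho$, so we may let $\rho$ decrease to
$\sigma_k(x)+\no{\eta}$.
\end{proof}

\subsection{Computing the Values on a Known List}\label{ssec:values}

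\begin{definition}
An \textbf{interpolator} with \textbf{capacity} $K$ and \textbf{leak} $\delta$
consists of a binary matrix $R$ with $n$ columns, and a rule. Given a set $L$ with
$|L|\le K$ and the vector $y=Rz+\eta$, the rule returns $\hat z$, supported in
$L$, such that for all $z$ and $\eta$,
\[
\no{\hat z-z_L}\le\delta\,(\no{z_{L^c}}+\no{\eta}).
\]
\end{definition}

\begin{lemma}\label{lem:direct}
For $0<\delta\le1$ there is an interpolator with capacity $K$, leak $\delta$, and
$O(K^2\La^2/\delta^2)$ rows.
\end{lemma}

\begin{proof}
Take $R=P_\lambda$ with $\lambda=\lceil2K/\delta\rceil$. Each $j\in L$ has at least
$q-Kq/\lambda\ge q/2$ rows that involve no other element of $L$. Let $\hat z_j$ be
the average of $y$ over the first $\lceil q/2\rceil$ of them. No row is used twice,
and an index outside $L$ appears in at most $Kq/\lambda$ of the rows used. Hence
the error is at most $(2K/\lambda)\no{z_{L^c}}+(2/q)\no{\eta}$.
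\end{proof}

We call this the \textbf{direct} interpolator. Larger ones are assembled from
\textbf{rounds}. Before a round we have a current list $L$ and a current estimate
$\hat z$ that vanishes on $L$. Initially $\hat z=0$. The round uses blocks $V_w$,
with each index in at most $\om$ of them, and measures every $z_{V_w}$ with an
\emph{inner} interpolator of capacity $K'$ and leak $\delta'$. By subtraction we
obtain the corresponding measurements of $z-\hat z$. Some indices $j\in L$ are
\emph{assigned} to a block $V_w\ni j$ with $|L\cap V_w|\le K'$. For each of these,
we set $\hat z_j$ to the value that the inner interpolator of that block returns
for $j$, given the list $L\cap V_w$. The assigned indices then leave the list.

To follow the error, let $\Phi=\no{(z-\hat z)_{L^c}}+\no{\eta}$, where $L$ is the
current list and $\eta$ is the noise of all rounds together. A round increases
$\Phi$ by the error on the assigned indices. Summing the guarantees of the blocks
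shows that
\begin{equation}\label{eq:round}
\Phi_{\rm after}\le(1+\om\delta')\,\Phi_{\rm before}.
\end{equation}
Applying a single interpolator to the whole list is a round with one block, and
then the factor is $1+\delta'$. If the list is empty at the end, the total error on
the original list is $\Phi_{\rm end}-\Phi_{\rm start}$. So the leak of the whole
procedure is at most the product of these factors, minus one.

In a \textbf{disperser round} for a list of size at most $K$, the blocks come from
a disperser of order $s\le K$, and $K'=2\om K/s$. Each index is assigned to its
first block with $|L\cap V_w|\le K'$, if it has one. At most $s/2\le W/2$ blocks
exceed this capacity. So by (D), fewer than $s$ indices remain.

The next lemma handles every capacity, but with too many rows. The one after it
has the right number of rows, but handles only small capacities.

\begin{lemma}\label{lem:large}
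There is a power of two $t=2^{O(\log^2\La)}$ such that, for every power of two
$K\le2n$, there is a noniterative interpolator with capacity $K$, leak $\e/4$, and
at most $Kt$ rows.
\end{lemma}

\begin{proof}
Put $K_0=K$. As long as $K_i>(4\om)^4$, let $s_i$ be the power of two with
$\sqrt{K_i}/2<s_i\le\sqrt{K_i}$, and put
\[
K_{i+1}=2\om K_i/s_i\le K_i^{3/4}.
\]
This stops at some index $r=O(\log\La)$, and $K_0K_1\cdots K_r\le K^4$. Let
$\delta_i=(\e/4)(4\om)^{-i}$.

Let $I_r$ be the direct interpolator with capacity $K_r$ and leak $\delta_r$. For
$i<r$, let $I_i$ consist of a disperser round of order $s_i$ with inner
interpolator $I_{i+1}$, followed by the direct interpolator with capacity $s_i$ and
leak $\delta_i/4$. By \eqref{eq:round} and induction, $I_i$ has capacity $K_i$ and
leak at most $(1+\delta_i/4)^2-1\le\delta_i$. Its number of rows $m_i$ satisfies
\[
\frac{m_i}{K_i}\le2\om^2\,\frac{m_{i+1}}{K_{i+1}}+O(\La^2/\delta_i^2),
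\qquad \frac{m_r}{K_r}=O(\om^4\La^2/\delta_r^2).
\]
Hence $m_0/K\le\La^{O(r+1)}\le t$ for a suitable $t$.

It remains to show that $I_0$ is noniterative. The recursion forms a fixed tree
with at most $m_0=n^{O(1)}$ nodes. A node $v$ at depth $i$ is a copy of $I_i$
applied to $z_{U_v}$, where $U_v$ is now the intersection of the blocks along the
path to $v$. Because the disperser round comes first in each $I_i$, the list
handed to $v$ is simply $L_v=L\cap U_v$. So all the lists can be computed
simultaneously. The same is then true of all assignments, and of all the rows
selected by the direct interpolators.

Index the output $\hat z^v\in\R^{K_i}$ of node $v$ by positions in $L_v$. Then
\[
\hat z^v=C_vy+\sum_{c\text{ child of }v}B_{vc}\,\hat z^c ,
\]
where $C_v$ and $B_{vc}$ are set to zero if $|L_v|>K_i$. An assigned index copies
one entry from a child. Any other index averages its selected rows, after the
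assigned entries have been subtracted from them. Thus the entries of $C_v$ and
$B_{vc}$ are multiples of $1/\lceil q_i/2\rceil$ in $[-1,1]$, where
$q_i\le K_i2^{O(\log^2\La)}$ is the prime used at depth $i$. They are obtained from
the assignments and the selected rows by counting.

The output at the root $v_0$ is the sum, over all paths $v_0,\dots,v_i$ in the
tree, of
\[
B_{v_0v_1}B_{v_1v_2}\cdots B_{v_{i-1}v_i}C_{v_i}\,y .
\]
Lemma \ref{lem:product} applies to each of these terms, because
\[
\prod_{i=0}^rK_i\,2^{O(\log^2\La)}\le K^4\,2^{O(\log^3\La)}=n^{O(1)}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
For every power of two $K\le2\om t$, there is a noniterative interpolator with
capacity $K$, leak $\e/(4\om)$, and $K\La^{O(1)}$ rows.
\end{lemma}

\begin{proof}
We may assume $K\ge2$. Note that $\log K=O(\log^2\La)$, so extractors are available
for all orders up to $K$. Put $\theta_0=1$, and let $\theta_{i+1}$ be the largest
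power of two not exceeding $\min\{K,2\theta_i^{4/3}\}$. Let $r$ be the first index
with $\theta_r=K$. Then $r=O(\log\log\La)$.

\textbf{The measurements.} For round $i$, where $0\le i<r$, put
\[
s=K/\theta_{i+1},\qquad \ell=8\om\,\theta_{i+1}/\theta_i ,
\]
and let $p$ be the least prime with $p\ge4\ell^2\La$. The blocks come from an
extractor $h_1,\dots,h_\om$ of order $s$. The inner interpolator is the direct one
with capacity $p$ and leak $\e/(8\om^2r)$. The number of rows in this round is
\[
sp^2\La^{O(1)}=K\,\theta_{i+1}^3\theta_i^{-4}\La^{O(1)}\le K\La^{O(1)}.
\]
If the $r$ rounds empty the list, then by \eqref{eq:round} the leak is at most
$(1+\e/(8\om r))^r-1\le\e/(4\om)$.

\textbf{The assignments.} Let $F=1+\log K$. For each round, fix distinct
polynomials $f_1,\dots,f_n$ of degree less than $\La$ over $\F_p$. A \emph{plan}
specifies, for each round, a point $\xi\in\F_p$ and numbers
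$d_1,\dots,d_F\in[\om]$. Let $L_i$ be the list before round $i$, so that $L_0=L$.

Call a block \emph{crowded} if it contains distinct $j,j'\in L_i$ with
$f_j(\xi)=f_{j'}(\xi)$. A block that is not crowded contains at most $p$ elements
of $L_i$. Assign $j\in L_i$ to the first of the blocks
$h_{d_1}(j),\dots,h_{d_F}(j)$ that is not crowded. If all are crowded, then $j$
stays in $L_{i+1}$.

We claim that, for every $L$, some plan gives $L_r=\emptyset$. Suppose
$|L_i|\le K/\theta_i$. At most $s/8$ blocks contain more than $\ell$ elements of
$L_i$. For a random $\xi$, each other block is crowded with probability at most
$\binom{\ell}{2}\La/p\le1/8$. So for some $\xi$, at most $s/4$ blocks are crowded.
By (E), with fewer than $s$ exceptions, an index $j$ has $h_d(j)$ uncrowded for at
least half of the values of $d$. For random $d_1,\dots,d_F$, such an index stays in
the list with probability at most $2^{-F}=1/(2K)$. Hence some choice leaves only
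exceptional indices, and $|L_{i+1}|<s=K/\theta_{i+1}$. By induction $|L_r|<1$, as
claimed.

\textbf{Finding a plan.} There are $2^{(\log\La)^{O(1)}}\le n$ plans, and we
examine them side by side. Fix one. An index $j$ belongs to $L_{i+1}$ if and only
if $j\in L_i$ and, for each $a\le F$, there are two distinct elements of $L_i$ in
the block $h_{d_a}(j)$ whose polynomials agree at $\xi$. This condition refers to
$2F+1$ memberships in $L_i$.

Unfold it back to $L_0=L$. Then $j\in L_i$ holds if and only if the complete
$(2F+1)$-ary tree of depth $i$ can be labelled by elements of $L$, with $j$ at the
root, subject to fixed conditions on at most three labels each. The number of nodes
of this tree is at most
\[
(2F+1)^{r+1}=2^{O((\log\log\La)^2)}\le\sqrt{\La}.
\]
If the labels are written as positions in $L$, there are at most
$K^{\sqrt\La}\le n$ labellings. So membership in every $L_i$ is an OR of
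polynomially many ANDs of noniterative tests. We select the first plan with
$L_r=\emptyset$, and read off its lists, assignments and selected rows.

\textbf{Computing the values.} Index the estimate after $i$ rounds,
$\hat z^i\in\R^K$, by positions in $L$. Then $\hat z^{i+1}=B_i\hat z^i+C_iy$. As in
Lemma \ref{lem:large}, the entries of $B_i$ and $C_i$ are obtained by counting, and
they lie in a fixed set of $2^{O(\log^2\La)}$ rationals. Finally,
\[
\hat z^r=\sum_{i<r}B_{r-1}\cdots B_{i+1}C_i\,y ,
\]
and Lemma \ref{lem:product} applies because $2^{O(r\log^2\La)}\le n$.
\end{proof}

\begin{theorem}\label{thm:values}
For every power of two $K\le2n$, there is a noniterative interpolator with capacity
$K$, leak $\e$, and $K\La^{O(1)}$ rows.
\end{theorem}

\begin{proof}
If $K\le t$, use Lemma \ref{lem:small}. Otherwise perform one disperser round of
order $s=K/t$. It requires inner capacity $2\om t$, which Lemma \ref{lem:small}
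supplies. Then apply Lemma \ref{lem:large}, with capacity $s$, to the remaining
indices. Both rounds are noniterative. By \eqref{eq:round} the leak is at most
$(1+\e/4)^2-1\le\e$. The number of rows is at most
$\om s\cdot2\om t\La^{O(1)}+st=K\La^{O(1)}$.
\end{proof}

\subsection{Recovery of Nearly Sparse Signals with Measurement Noise}

Let $A$ be the stack of the matrix of Section \ref{ssec:locate} and the matrix of
Theorem \ref{thm:values}, where $K$ is the least power of two that is at least the
length of the list.

\medskip
\noindent\textbf{Recovery Algorithm}
\begin{enumerate}
\item Run the Location Algorithm to obtain $L$.
\item Run the interpolator of Theorem \ref{thm:values} on $L$, and return its output
$\hat x$.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Given $n\ge2$ and
$1\le k\le n$, a deterministic algorithm constructs, in time $n^{O(1)}$, a binary
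matrix $A$ with $n$ columns and at most $Ck\log^Cn$ rows, and a network $\Delta$ of
depth at most $C$, such that for all $x$ and $\eta$,
\[
\no{\Delta(Ax+\eta)-x}\le\sigma_k(x)+\frac{\sigma_k(x)+\no{\eta}}{\log n}.
\]
In particular, $\Delta(Ax)=x$ for every $k$-sparse $x$.
\end{theorem}

\begin{proof}
For bounded $n$, stack $\La$ identity matrices and decode by averaging. Otherwise
use the Recovery Algorithm, and put $\rho=\sigma_k(x)+\no{\eta}$. By Theorems
\ref{thm:locate} and \ref{thm:values},
\begin{align*}
\no{\hat x-x}&=\no{x_{L^c}}+\no{\hat x-x_L}
\le(1+\e)\no{x_{L^c}}+\e\no{\eta}\\
&\le\sigma_k(x)+\e\rho+\e(1+\e)\rho\le\sigma_k(x)+\rho/\La .
\end{align*}
Both stages are noniterative and use $k\La^{O(1)}$ rows. The matrix and the network
are built from the explicit maps of Sections \ref{ssec:21} and \ref{ssec:23}.
Probability was used only in Lemma \ref{lem:small}, to show that one of the plans
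examined by the decoder succeeds.
\end{proof}

\textbf{Remark:} The same matrix also works with $\ell_1$-norm minimization. Let
$z\in\R^n$ and $|S|\le k$. Then $\Delta(Az_S)=z_S$ and $Az_S=A(-z_{S^c})+Az$.
Applying \eqref{eq:main} with $x=-z_{S^c}$ and $\eta=Az$ gives
\[
\no{z_S}\le(\no{z_{S^c}}+\no{Az})/\log n .
\]
For $n>2$ this is the robust null space property \cite[Chapter 4]{FR}.

\subsection{Recovery with Burst Noise}

We now turn to the noise model of \cite{LV}, in which at most $M$ measurements are
corrupted, by arbitrary amounts.

\begin{theorem}\label{thm:burst}
Fix an integer $g\ge1$. Given $n\ge2$ and $1\le k,M\le n$, one can construct
deterministically, in polynomial time, a binary matrix $\tilde A$ with
$O\big((k+M^{1+1/g})\log^{C+1}n\big)$ rows, and a network $\tilde\Delta$ of depth
$O(g)$, such that
\[
\no{\tilde\Delta(\tilde Ax+\eta)-x}\le(1+1/\log n)\,\sigma_k(x)
\]
for every $x$ and every $\eta$ with at most $M$ nonzero entries. The constant in
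the number of rows depends only on $g$.
\end{theorem}

\begin{proof}
We use only the noiseless case of Theorem \ref{thm:main}. So we may replace any of
its matrices that has more than $n$ rows by the identity, and pad shorter vectors
with zeros. Let $A$ be the matrix for sparsity $k$. For $0\le i<g$, let $A_i$ be the
matrix for sparsity $\lfloor M^{1-i/g}\rfloor$. Put $w_0=Ax$ and $w_{i+1}=A_iw_i$.

The entries of $w_i$ are linear forms in $x$ with integer coefficients in
$[0,n^i]$. Writing these coefficients in base two gives
\[
w_i=\sum_{b=0}^{g\La}2^bA_{i,b}\,x,\qquad 1\le i\le g,
\]
where each $A_{i,b}$ is binary and has $O(M^{1-(i-1)/g}\log^Cn)$ rows. Let
$\tilde A$ consist of $A$ and of $2\lceil M^{i/g}\rceil+1$ copies of each
$A_{i,b}$. It has the stated number of rows.

The decoder takes the median of the copies of each row, and so obtains a version
$\tilde w_i$ of each $w_i$. For $i\ge1$, a median is wrong only if more than
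$M^{i/g}$ of its copies are corrupted. So fewer than $M^{1-i/g}$ entries of
$\tilde w_i$ are wrong, and in particular $\tilde w_g=w_g$. At most $M$ entries of
$\tilde w_0$ are wrong.

Once $w_{i+1}$ is known, so is $A_i\tilde w_i-w_{i+1}=A_i(\tilde w_i-w_i)$. The
decoder for $A_i$ then returns $\tilde w_i-w_i$ exactly, which gives $w_i$. After
$g$ such steps we know $w_0=Ax$, and we apply $\Delta$.
\end{proof}

\section{Comparison with Other Methods}

\subsection{Number of Measurements}

Table \ref{tab:rows} lists schemes that use binary matrices and recover all
$k$-sparse vectors. With $M$ burst errors, the method of \cite{LV} needs at least
on the order of $(k+M)^2$ rows. Theorem \ref{thm:burst} replaces this by
$k+M^{1+1/g}$, up to a polylogarithmic factor.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Method & Deterministic & Decoder & Rows\\
\hline
Random expanders \cite{BGIKS,IR} & no & iterative or LP & $O(k\log(en/k))$\\
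Explicit expanders \cite{BGIKS} & yes & iterative or LP & $k\,2^{(\log\log n)^{O(1)}}$\\
Voting \cite{LV} & yes & noniterative & $O(k^2\log^2n)$\\
Theorem \ref{thm:main} & yes & noniterative & $O(k\log^Cn)$\\
\hline
\end{tabular}
\caption{Number of binary measurements used by various methods.}
\label{tab:rows}
\end{table}

\subsection{Computational Complexity}

With polynomially many gates working in parallel, the decoder finishes in a fixed
number of steps. Its total work is much larger than that of the voting algorithm.
The exponent $C$ is also large, and the bound on the number of rows falls below $n$
only in very high dimensions. For these reasons we report no numerical experiments,
and we claim no advantage over \cite{LV} at practical problem sizes.

\section{Discussion and Conclusions}

A compressive sensing scheme can be deterministic, binary, robust and noniterative
all at once, while using a number of measurements within a polylogarithmic factor
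of the optimum. The quadratic cost in \cite{LV} therefore comes from deciding each
component by a single vote among its own measurements. It disappears once a bounded
number of further layers is allowed.

Some questions remain. We do not know whether the deterministic construction can
reach $O(k\log(en/k))$ rows, or whether the size of the network can be made nearly
linear in $n$. Our error bound is in the $\ell_1$-norm, and we have not obtained the
stronger bound $\nm{\hat x-x}_2=O(\sigma_k(x)/\sqrt k)$ for a noniterative decoder.
Finally, it would be interesting to replace $M^{1+1/g}$ by $M$ in Theorem
\ref{thm:burst} while keeping the depth bounded.

\end{document}
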